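# Distribution-Free Fair Federated Learning with Uncertain Client Weights: A Classification of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair post-processing in federated learning depends on the weights with which clients appear at test time. Yin et al. (2024) suggest handling unknown weights by maximizing over a set of them, but do not analyze the cost. This paper determines that cost. Let $S$ clients hold $m$ records each, and put $k=\min\{m,\lceil\log S\rceil\}$. For an $f$-divergence ball of weights, the minimax excess error of distribution-free fair post-processing has order $k^{-\chi}\sqrt{k/m}$.

- If $f(w)\asymp w\log^\gamma w$ with $0\le\gamma\le1$, then $\chi=\gamma$.
- If $1<\gamma\le2$, then $\chi=\gamma$ when the convex conjugate of $f$ is an entire function of exponential type zero, and $\chi=1$ otherwise.
- If $f$ grows faster than $w\log^2w$, then $\chi=1$.

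An arbitrarily small smooth change in the divergence can therefore change the rate. For sets of any shape whose weights are at most $W$ times uniform, we show that the best achievable gain over $1/\sqrt{mk}$ is a factor of order $\log W$.

## 1 Introduction

Federated learning trains one model on data held by many clients. In applications such as healthcare, the model should treat demographic groups fairly, although each client may hold only a few records.

FedFaiREE (Yin et al., 2024) addresses this by choosing group-wise thresholds for a pre-trained score. Its test distribution is a mixture of the client distributions with known weights $\pi$. With $m$ records per client, its accuracy bound (their Theorem 4.2) is of order at least $\sqrt{\log S/m}$. Since $\pi$ is seldom known, the authors propose taking a maximum over a set $H$ of plausible weights, in both the fairness constraint and the error (end of their Section 3.3). We ask how far the order $\sqrt{\log S/m}$ can be improved in that setting.

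Our contributions are as follows. First, we find the minimax rate of each divergence ball in the table below (Theorem 4.1). Second, we find the optimal trade-off between the rate and a cap on the weights, over sets of arbitrary shape (Theorem 5.1). Third, we give a distribution-free algorithm attaining these rates. The lower bounds apply to all procedures, including those that centralize the data and are given the exact Bayes score.

| Growth of $f$ | Examples | Minimax excess error | When $S\ge e^m$ |
|---|---|---|---|
| $w$ | total variation, Hellinger | $\sqrt{k/m}$ | $1$ |
| $w\log^\gamma w$, $0<\gamma\le1$ | KL ($\gamma=1$) | $k^{-\gamma}\sqrt{k/m}$ | $m^{-\gamma}$ |
| $w\log^\gamma w$, $1<\gamma\le2$, $f^*$ entire of type zero | Equation (1) | $k^{-\gamma}\sqrt{k/m}$ | $m^{-\gamma}$ |
| same growth, any other $f^*$ | perturbations of (1) | $1/\sqrt{mk}$ | $m^{-1}$ |
| faster than $w\log^2w$ | $\chi^2$, all powers above 1 | $1/\sqrt{mk}$ | $m^{-1}$ |

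### 1.1 Additional Related Work

**Finite-sample group fairness.** FaiREE (Li et al., 2023) is the centralized predecessor of FedFaiREE. Hou and Zhang (2024) prove minimax bounds for a single population, and Xue and Yu (2026) study federated fairness under privacy constraints. Monteiro Paes et al. (2023) test whether a CVaR fairness gap over many groups is zero.

**Robustness to unknown weights.** Worst-case reweighting in federated learning appears in Mohri et al. (2019) and Du et al. (2021). Duchi and Namkoong (2021) give minimax rates for divergence balls when the losses being reweighted are observed exactly. Najafi et al. (2025) certify losses under divergence shifts of a population of clients, with a local-sample term of order $\sqrt{\log S/m}$. For a fixed set of clients, our results show when that order is necessary and how much can otherwise be saved.

**Populations of parameters.** The closest rates are those of Tian et al. (2017) and Vinayak et al. (2019). They estimate the distribution of many coin biases in Wasserstein distance at rate $1/\sqrt{mk}$, over a wide range of $m$. That distance controls symmetric sets with bounded weights. It does not determine the rate for divergence balls, which can be slower or faster.

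**Techniques.** Moment matching and polynomial debiasing go back to Lepski et al. (1999) and Cai and Low (2011). One-sided moment-matching priors are due to Juditsky and Nemirovski (2002), and Blanchard et al. (2018) use them to obtain a $\log^{-3/2}$ factor in a lower bound for testing an orthant. Appendix A.5 refines these priors. The fact that a function of moderate growth with spectrum $\{0\}$ is entire of type zero is classical.

## 2 Preliminaries

A record is $(X,A,Y)$, with sensitive attribute $A\in\{0,1\}$ and label $Y\in\{0,1\}$. A classifier $\phi(x,a)\in[0,1]$ gives the probability of predicting 1. A score $s(x,a)\in[0,1]$ is fixed in advance. It defines the threshold rules $\phi_t=\mathbf 1\{s(x,a)>t_a\}$ for $t\in[0,1]^2$.

**Definition 2.1** (Equality of Opportunity; Hardt et al., 2016). Under a distribution $P$,
$$DEOO_P(\phi)=E_P[\phi\mid A=1,Y=1]-E_P[\phi\mid A=0,Y=1].$$

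**Definition 2.2** (Divergence ball). Let $f:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near 1, with $f(1)=0$. For $b>0$, put
$$H_f=\Big\{\pi\in\Delta_S:\ \frac1S\sum_i f(S\pi_i)\le b\Big\},\qquad g(z)=f^*(z)=\sup_{w\ge0}\,\{wz-f(w)\}.$$
The function $g$ is convex and nondecreasing, with $g(0)=0$ and $g(z)\ge z$.

**Notation.** Throughout, $m\le S$, and $k=\min\{m,\lceil\log S\rceil\}$ exceeds a sufficiently large constant. The uniform weight vector is $u$. For $H\subseteq\Delta_S$, let
$$\rho_H(\mu)=\sup_{\pi\in H}\langle\pi,\mu\rangle .$$
The *width* of $H$ is $E\rho_H(\zeta)$, where $\zeta$ is uniform on $\{\pm1\}^S$. An entire function $F$ has *type at most $\omega$* if $\log|F(z)|\le(\omega+o(1))|z|$ as $|z|\to\infty$. The constants $c,C>0$ may change from line to line and never depend on $m$ or $S$.

## 3 Enabling Fairness under Uncertain Weights

**Assumption 3.1.** Client $i$ holds $m$ i.i.d. records from $P_i$, independently of the other clients. The test distribution is $P_\pi=\sum_i\pi_iP_i$ for an unknown $\pi$ in a known set $H$. For all $\pi\in H$ and both groups, $P_\pi(Y=1,A=a)\ge p_0$.

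### 3.1 Problem formulation

Fix $\alpha\in(0,1/5]$ and $p_0\in(0,1/4]$. Constants may depend on both. Let
$$D_H(\phi)=\sup_{\pi\in H}|DEOO_{P_\pi}(\phi)|,\qquad R_H(\phi)=\sup_{\pi\in H}E_{P_\pi}|\phi-Y|,$$
and let $R_H^*=\inf\{R_H(\phi_t):D_H(\phi_t)\le\alpha\}$.

**Definition 3.2.** The *minimax excess error* $\mathcal E(H)$ is the infimum of all $\delta\ge0$ for which some procedure has the following guarantee. For every score and all distributions satisfying Assumption 3.1, with probability at least $3/4$ its output satisfies
$$D_H(\hat\phi)\le\alpha\quad\text{and}\quad R_H(\hat\phi)\le R_H^*+\delta .$$
The output need not be a threshold rule.

### 3.2 Certificate construction with debiased local statistics

**Definition 3.3.** The function $\rho_H$ is *$\varepsilon$-estimable* if some estimator satisfies $|\hat\rho-\rho_H(\mu)|\le\varepsilon$ with probability at least $1-S^{-30}$ whenever the clients are independent and client $i$ holds $m$ i.i.d. variables in $[0,1]$ with mean $\mu_i$.

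Maximizing the local averages $\bar x_i$ over $H$ leaves a bias that does not shrink with $S$. For fair coins, symmetry and Jensen's inequality show that this bias is at least $c/\sqrt m$ times the width of $H$. We give two debiased estimators. The first needs only symmetry.

**Proposition 3.4.** Let $H$ be permutation invariant. Write $\pi_{(1)}\ge\dots\ge\pi_{(S)}$ for the sorted weights, and let
$$B=\sup_{\pi\in H}\sum_j\pi_{(j)}\min\{k,\log(eS/j)\}.$$
Then $\rho_H$ is $CB/\sqrt{mk}$-estimable.

The second uses analyticity. Put $a_0=e^{-6}$. Call an entire function $F$ *tame* if it is real on $\mathbb R$ and, for all real $x,y$,
$$|F'(x)|\le e^{k/10},\qquad |F''(x+iy)|\le\sqrt m\,e^{k/10}\,e^{a_0my^2}.$$

**Proposition 3.5.** Suppose $g=g_1+g_2$, where both parts are finite and convex, and $g_2$ is nonnegative and nondecreasing. Let $\tau_1$ satisfy $b\tau_1\ge S^{-2}$ and $g_2(10\sqrt{k/m}/\tau_1)\le b$. Suppose $x\mapsto\tau g_1(x/\tau)$ is tame for all $\tau\ge\tau_1$. Then $\rho_{H_f}$ is $C(b\tau_1+e^{-k/5}/\sqrt m)$-estimable, with $C$ absolute.

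### 3.3 Selection of the thresholds

For a threshold pair $t$, define
$$V_t=\big(\phi_t\mathbf 1_{A=0,Y=1},\ \mathbf 1_{A=0,Y=1},\ \phi_t\mathbf 1_{A=1,Y=1},\ \mathbf 1_{A=1,Y=1},\ |\phi_t-Y|\big).$$
The set $Z_t=\{E_{P_\pi}V_t:\pi\in H\}$ determines $D_H(\phi_t)$ and $R_H(\phi_t)$. Its support function is $h_t(v)=\rho_H\big((E_{P_i}\langle v,V_t\rangle)_{i\le S}\big)$. Let $\mathcal N$ be a minimal $\varepsilon$-net, in the $\ell_1$ norm, of the $\ell_1$ unit sphere of $\mathbb R^5$.

**Algorithm 1.** Carry out steps 1–3 for each $t$ whose coordinates are 0 or observed scores.

1. For $v\in\mathcal N$, apply the estimator of Definition 3.3 to $(1+\langle v,V_t\rangle)/2$, and put $\hat h_t(v)=2\hat\rho-1$.
2. Form $\hat Z_t=\{z\in[0,1]^5:\langle v,z\rangle\le\hat h_t(v)+3\varepsilon\text{ for all }v\in\mathcal N\}$.
3. Let $\hat D_t$ and $\hat R_t$ be the maxima of $|z_3/z_4-z_1/z_2|$ and $z_5$ over $\hat Z_t$, taken to be 1 when undefined. Put $\lambda_t=\min\{1,\alpha/\hat D_t\}$.

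Output $\lambda_t\phi_t$ for the pair minimizing $\hat R_t+1-\lambda_t$.

**Proposition 3.6.** Suppose $H$ is convex and $\rho_H$ is $\varepsilon$-estimable, with $\varepsilon\ge S^{-2}$. With probability at least $1-1/S$, the output of Algorithm 1 satisfies $D_H(\hat\phi)\le\alpha$ and $R_H(\hat\phi)\le R_H^*+C\varepsilon$.

## 4 Theoretical Guarantees

**Theorem 4.1.** Let $f$ be as in Definition 2.2 and finite on $(0,\infty)$, and fix $b>0$. In each case below, for all sufficiently large $k$,
$$\mathcal E(H_f)\asymp k^{-\chi}\sqrt{k/m},$$
with constants depending only on $f,b,\alpha,p_0$.

1. If $f(w)\asymp w\log^\gamma w$ as $w\to\infty$, with $0\le\gamma\le1$, then $\chi=\gamma$.
2. If $f(w)\asymp w\log^\gamma w$ with $1<\gamma\le2$, then $\chi=\gamma$ when $g$ extends to an entire function of type zero, and $\chi=1$ otherwise. Both alternatives occur for each such $\gamma$.
3. If $f(w)/(w\log^2w)\to\infty$, then $\chi=1$.

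An example of the fast alternative in case 2 is $f=g^*$, where
$$g''(z)=c_\gamma\Big(\sum_{n\ge0}\frac{z^n}{\Gamma(\gamma n+2)}\Big)^6,\qquad g'(-\infty)=0,\quad g'(0)=1,\quad g(0)=0.\tag{1}$$
For $\gamma=2$, this reads $g''(z)=c_2(\sinh\sqrt z/\sqrt z)^6$.

The theorem has three consequences.

- **The rate is not monotone in the set.** With suitable radii, the ball given by (1) contains a $\chi^2$ ball and lies inside a KL ball. Its rate is faster than both. Each set is compared with its own benchmark $R_H^*$.
- **The fast rates are unstable.** Adding an arbitrarily small smooth bump to this $f$ changes $\chi$ from $\gamma$ to 1. No intermediate exponent occurs at that growth.
- **The boundary $w\log^2w$ is sharp.** The exponent 2 is attained there, but any extra factor tending to infinity forces the exponent 1.

The reason is that the data reveal the distribution of client means only up to frequency about $\sqrt{mk}$. Since $\rho_H$ is positively homogeneous, beating the error $1/\sqrt{mk}$ requires $g$ to be unchanged by every low-pass filter. This makes $g$ entire of type zero. Because weights are nonnegative, $g'$ is bounded on the negative axis. A nonconstant entire function with this property cannot have growth $e^{o(\sqrt{|z|})}$, which produces the boundary $w\log^2w$.

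## 5 Extension to Sets of Arbitrary Shape

The fast balls of Theorem 4.1 allow a few clients to receive very large weights. The next result quantifies the need for such weights, without assuming symmetry or convexity.

**Theorem 5.1.** There are absolute constants $r_0,C_0>0$ with the following property. Suppose $0<r\le r_0$ and $C_0\log(1/r)\le\log W\le k/C_0$. Let $\mathcal H$ consist of all sets $H\subseteq\Delta_S$ of width at least $r$ whose members satisfy $\max_iS\pi_i\le W$. Then
$$\inf_{H\in\mathcal H}\mathcal E(H)\asymp\frac{r^2}{\sqrt{mk}\,\log W},$$
with constants depending only on $\alpha$ and $p_0$.

Together with Propositions 3.4 and 3.6, this also shows that every fixed box $\{\pi:\Gamma^{-1}\le S\pi_i\le\Gamma\}$, with $\Gamma>1$, has rate $1/\sqrt{mk}$.

## 6 Conclusion

The order $\sqrt{\log S/m}$ in the analysis of FedFaiREE cannot be improved when the weights range over a total variation or Hellinger ball. For KL balls, $\chi^2$ balls and boxes, the optimal rate is smaller than $\sqrt{k/m}$ by a factor of order $k$. Among the divergences classified here, larger gains occur exactly when $1<\gamma\le2$ and the conjugate is entire of type zero.

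The results assume equal sample sizes and independent clients. We have not optimized constants, computation or communication. Intermediate growth rates such as $w\log w\log\log w$ remain unclassified.

## A Proofs

### A.1 Proof for Propositions 3.4 and 3.5

With probability at least $1-S^{-50}$,
$$\max_i|\bar x_i-\mu_i|\le10\sqrt{k/m}.\tag{2}$$
This is automatic if $k=m$, and follows from Hoeffding's inequality otherwise. We also fix $\Omega=\sqrt{a_0mk}/4$, so that
$$\Omega|y|\le a_0my^2+k/50\qquad(y\in\mathbb R).\tag{3}$$
Real translates of tame functions are tame.

**Lemma A.1.** If $F$ is tame, then $S^{-1}\sum_iF(\mu_i)$ can be estimated within $e^{-k/5}/\sqrt m$, with probability at least $1-S^{-50}$.

*Proof.* Put $M=\sqrt m\,e^{k/10}$. Apply Cauchy's estimate to $F''$ on a circle of radius $\sqrt{j/(a_0m)}$. For real $v$ and $j\ge2$, it gives
$$\frac{|F^{(j)}(v)|}{(j-2)!}\le Me^j\Big(\frac{a_0m}{j}\Big)^{(j-2)/2}.\tag{4}$$

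Consider one client, with data $x_1,\dots,x_m$ and mean $\mu$. Let $U_j(v)$ be the average of $\prod_{l\in I}(x_l-v)$ over all $j$-element subsets $I$, and define
$$T(v)=\sum_{j=0}^m\frac{F^{(j)}(v)}{j!}U_j(v).$$
The client reports $T(\bar x)$, and the server averages the reports.

*Bias.* Independence gives $ET(\mu)=F(\mu)$. Since $U_j'=-jU_{j-1}$, the derivative telescopes to $T'(v)=F^{(m+1)}(v)U_m(v)/m!$. By (4), $|T'|\le e^4Me^{-2m}$ on $[0,1]$. Hence
$$|ET(\bar x)-F(\mu)|\le e^4Me^{-2m}.$$

*Fluctuation.* The numbers $y_l=x_l-\bar x$ sum to zero and have modulus at most 1. So for complex $z$,
$$\prod_l|1+zy_l|^2=\prod_l\big(1+2y_l\operatorname{Re}z+|z|^2y_l^2\big)\le e^{m|z|^2}.$$
Cauchy's estimate at $|z|^2=j/m$, together with $\binom mj\ge(m/j)^j$, gives $|U_j(\bar x)|\le(ej/m)^{j/2}$ (compare Gopalan and Yehudayoff, 2020). Also $U_1(\bar x)=0$. By (4),
$$|T(\bar x)-F(\bar x)|\le\frac{M}{a_0m}\sum_{j\ge2}(e^3a_0)^{j/2}\le\frac{Ce^{k/10}}{\sqrt m}.$$

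Apply Hoeffding's inequality to these $S$ corrections. Apply McDiarmid's inequality to $S^{-1}\sum_iF(\bar x_i)$, which changes by at most $e^{k/10}/(mS)$ when one observation changes. With probability at least $1-S^{-50}$, the total fluctuation is at most
$$Ce^{k/10}\sqrt{\log S/(mS)}\le Ce^{k/10-k/3}/\sqrt m .$$
Adding the bias proves the lemma for large $k$. ∎

*Proof of Proposition 3.4.* Let $M_j$ be the average of the $j$ largest coordinates of $\mu$. We use the finite forms of the representations of Rockafellar and Uryasev (2000) and Kusuoka (2001):
$$M_j=\min_\eta\Big\{\eta+\frac1j\sum_i(\mu_i-\eta)_+\Big\},\qquad \rho_H(\mu)=\sup_{\pi\in H}\sum_jj\big(\pi_{(j)}-\pi_{(j+1)}\big)M_j .$$
Here $\pi_{(S+1)}=0$, and the minimum is attained at $\eta=\mu_{(j)}$.

Put $\ell_j=\min\{k,\log(eS/j)\}$. This sequence is nonincreasing, so summation by parts gives
$$\sum_jj\big(\pi_{(j)}-\pi_{(j+1)}\big)\ell_j\le\sum_j\pi_{(j)}\ell_j\le B.$$
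It therefore suffices to estimate each $M_j$ within $C\ell_j/\sqrt{mk}$.

Let $n=\lceil\log(eS/j)\rceil+1$. If $n>k/50$, plugging in $\bar x$ suffices, by (2).

Otherwise, let $\xi$ have density
$$q(x)\propto\Big(\frac{\sin(\Omega x/2n)}{\Omega x/2n}\Big)^{2n}.$$
Its characteristic function is supported in $[-\Omega,\Omega]$, so $|q(x+iy)|\le\Omega e^{\Omega|y|}$. In particular $q(0)\le\Omega$, and hence $q(x)\le\Omega(2n/\Omega x)^{2n}$. With $x_0=2en/\Omega$, integration gives
$$(S/j)\,E(\xi-x_0)_+\le C/\Omega .$$

Define $F_\eta(x)=(S/j)E(x+\xi-\eta)_+$. Then $0\le F_\eta'\le S/j\le e^{k/50}$ and $F_\eta''(x)=(S/j)q(x-\eta)$. By (3), $F_\eta$ is tame.

By Jensen's inequality, $\eta+S^{-1}\sum_iF_\eta(\mu_i)\ge M_j$ for every $\eta$. If $0\le\eta-\mu_{(j)}-x_0\le1/\Omega$, then
$$(\mu_i+\xi-\eta)_+\le(\mu_i-\mu_{(j)})_++(\xi-x_0)_+,$$
so the same expression is at most $M_j+Cn/\Omega$.

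Estimate this expression by Lemma A.1, and minimize over multiples of $1/\Omega$ in $[0,1+x_0+1/\Omega]$. The error is at most $Cn/\Omega\le C\ell_j/\sqrt{mk}$. A union bound over the $O(S^2)$ estimates completes the proof. ∎

*Proof of Proposition 3.5.* The vector $u$ is strictly feasible. Convex duality (Ben-Tal et al., 2013) therefore gives $\rho_{H_f}(\mu)=\inf_{\eta\in\mathbb R,\tau>0}\Psi(\eta,\tau)$, where
$$\Psi(\eta,\tau)=\eta+b\tau+\frac1S\sum_i\tau g\Big(\frac{\mu_i-\eta}\tau\Big).$$
Since $1\in\partial g(0)$, we may restrict to $\eta\in[0,1]$. Since $\Psi\ge b\tau$ and $\rho_{H_f}\le1$, we may restrict to $\tau\le1/b+\tau_1$.

Use the grid on which $\eta$ is a multiple of $b\tau_1$ in $[0,1+b\tau_1]$ and $\tau$ is a positive multiple of $\tau_1$ up to $1/b+3\tau_1$. It has $O(S^4)$ points. The sum in $\Psi$ is nonincreasing in both variables. Rounding upward thus gives a grid point with $\tau\le1/b+2\tau_1$ and $\Psi\le\rho_{H_f}+3b\tau_1$.

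Define $\hat\Psi$ by estimating the $g_1$ part with Lemma A.1 and replacing $\mu_i$ by $\bar x_i$ in the $g_2$ part. For any convex $h$,
$$(\tau+\tau_1)\,h\Big(\frac{x+\xi}{\tau+\tau_1}\Big)\le\tau h(x/\tau)+\tau_1h(\xi/\tau_1).$$
Apply this to $g_1$ with $\xi=0$, noting that $g_1(0)\le0$. Apply it to $g_2$ with $\xi=\pm(\bar x_i-\mu_i)$, using (2). With probability at least $1-S^{-30}$, we obtain
$$\Psi(\eta,\tau+\tau_1)\le\hat\Psi(\eta,\tau)+\delta,\qquad \hat\Psi(\eta,\tau+\tau_1)\le\Psi(\eta,\tau)+\delta$$
whenever the argument of $\hat\Psi$ lies on the grid. Here $\delta=2b\tau_1+e^{-k/5}/\sqrt m$. So the minimum of $\hat\Psi$ over the grid is within $\delta+3b\tau_1$ of $\rho_{H_f}(\mu)$. ∎

### A.2 Proof for Proposition 3.6

We may assume $\varepsilon\le p_0/16$ in the error bound, which is otherwise trivial.

For each group $a$, choose at most $S^6+2$ cut points in $[0,1]$, including both endpoints. Choose them so that every open gap has mass at most $S^{-5}$ under $\sum_iP_i(s\in\cdot\,,A=a)$. They are used only in the analysis. The probability that some gap contains two observed scores of its group is at most $m^2S\cdot S^{-5}\le S^{-2}$.

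Outside that event, each $\phi_t$ agrees on the sample with a rule that uses $>$ or $\ge$ at neighboring cut points. The two population support functions differ by at most $2S^{-5}\le\varepsilon$ on $\mathcal N$. There are $O(S^{12})$ such rules, and $|\mathcal N|=O(S^8)$. By a union bound, with probability at least $1-1/S$,
$$|\hat h_t(v)-h_t(v)|\le3\varepsilon\qquad\text{for all }t\in[0,1]^2,\ v\in\mathcal N .$$

On this event, $Z_t\subseteq\hat Z_t$. Hence $D_H(\lambda_t\phi_t)=\lambda_tD_H(\phi_t)\le\alpha$ and $R_H(\lambda_t\phi_t)\le\hat R_t+1-\lambda_t$ for every $t$.

Moreover, each $z\in\hat Z_t$ satisfies $\langle v,z\rangle\le h_t(v)+8\varepsilon$ on the whole $\ell_1$ unit sphere. Since $Z_t$ is convex, $z$ is within $\ell_\infty$ distance $8\varepsilon$ of it. Thus
$$\hat R_t\le R_H(\phi_t)+8\varepsilon,\qquad \hat D_t\le D_H(\phi_t)+64\varepsilon/p_0 .$$
Whenever $D_H(\phi_t)\le\alpha$, it follows that $\hat R_t+1-\lambda_t\le R_H(\phi_t)+C\varepsilon$. The left side depends on $t$ only through its predictions on the sample, and the algorithm considers all such patterns. ∎

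### A.3 A reduction for the lower bounds

**Lemma A.2.** Let $\nu_0,\nu_1$ be probability measures on $[-1,1]$ with equal moments up to order $k$. Suppose that, for some $v$ and some $\Delta>0$,
$$P_{Z\sim\nu_0^{\otimes S}}\big(\rho_H(Z)\le v\big)\ge0.9,\qquad P_{Z\sim\nu_1^{\otimes S}}\big(\rho_H(Z)\ge v+\Delta\big)\ge0.9 .$$
Then $\mathcal E(H)\ge c\Delta\sqrt{k/m}$.

*Proof.* **Instances.** Let $q_1,q_2,q_3$ be smooth densities with means $0.1,0.3,0.9$, each supported within $0.05$ of its mean. For $\theta\in[0,1/6]$, the density
$$3\theta q_1+(2/3-4\theta)q_2+(1/3+\theta)q_3$$
has mean $1/2$. Let $A$ be a fair coin, and give $X$ such a density in each group. Let $P(Y=1\mid X,A)=X=s(X,A)$. Every cell $(Y,A)$ has probability $1/4$. The Bayes rule $\phi^*=\mathbf 1\{X>1/2\}$ has true positive rate $0.6+1.8\theta$.

For $|d|\le0.1$, let $P^d$ give this rule true positive rate $0.8-\alpha$ in group 0 and $0.8+d$ in group 1. Then $DEOO_{P^d}(\phi^*)=\alpha+d$. The family is affine in $d$ and nonnegative at $d=\pm0.1$. So its density with respect to $P^0$ is $1+dL$, with $|L|\le10$.

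Put $\ell=(\alpha/200)\sqrt{k/m}$ and $d_i=\ell(Z_i-v)$, and give client $i$ the law $P^{d_i}$. The hypotheses force $|v|\le1$, so $|d_i|\le2\ell$. Each mixture is $P_\pi=P^{\langle\pi,d\rangle}$.

**Indistinguishability.** Under $(P^0)^{\otimes m}$, the likelihood ratios for $d$ and $d'$ have inner product $(1+dd'EL^2)^m$. Expand this and use the matching moments. The squared $L^2$ distance between one client's mixed likelihood ratios under the two priors is then at most
$$4\sum_{k<j\le m}\binom mj(400\ell^2)^j\le4\sum_{k<j\le m}e^{-6j}.$$
This is zero if $k=m$. Otherwise $k\ge\log S$. In both cases, summing total variation distances over clients shows that the two laws of the whole data set are within $0.1$.

**Testing.** Let $\Lambda(\phi)=E_{P^0}|\phi-\phi^*|$. Every $P_\pi$ has density in $[1/2,3/2]$ with respect to $P^0$, and $|2X-1|\ge0.3$. Therefore
$$E_{P_\pi}|\phi-Y|-E_{P_\pi}|\phi^*-Y|\ge\Lambda(\phi)/10,\qquad |DEOO_{P_\pi}(\phi)-DEOO_{P_\pi}(\phi^*)|\le6\Lambda(\phi).$$

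Suppose a procedure meets Definition 3.2 with $\delta<\ell\Delta/60$.

- If $\rho_H(Z)\le v$, then $\phi^*$ is feasible. Success forces $\Lambda(\hat\phi)\le10\delta<\ell\Delta/6$.
- If $\rho_H(Z)\ge v+\Delta$, then fairness forces $\Lambda(\hat\phi)\ge\ell\Delta/6$.

The event $\Lambda(\hat\phi)\ge\ell\Delta/6$ thus has probability at most $0.325$ under one prior and at least $0.675$ under the other. This contradicts the total variation bound. ∎

### A.4 Proof for Theorem 4.1

We use two classical facts.

First (Koosis, 1988, Chapter III), suppose $F$ is entire of type at most $\omega$ and $\int\log^+|F(t)|/(1+t^2)\,dt<\infty$. Then
$$\log|F(x+iy)|\le\omega|y|+\frac1\pi\int\frac{\log^+|F(x+yt)|}{1+t^2}\,dt.\tag{5}$$

Second (Ingham, 1934), for each $\beta'\in(0,1)$ there is an even entire function $K$, real on $\mathbb R$, whose Fourier transform equals 1 on $[-1,1]$ and which satisfies
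$$|K(x+iy)|\le C\exp\big(2|y|-|x|^{\beta'}\big).\tag{6}$$
One may take $K(z)=\frac{\sin(3z/2)}{\pi z}\prod_n\frac{\sin(\theta_nz)}{\theta_nz}$, where $\theta_n\propto n^{-1/\beta''}$, $\sum_n\theta_n=1/2$ and $\beta'<\beta''<1$.

**Step 1: the upper bound with exponent $\min\{\gamma,1\}$.** Put $\theta=\min\{\gamma,1\}$, with $\theta=1$ in case 3. For $\pi\in H_f$, write $w_j=S\pi_{(j)}$, and consider
$$\frac1S\sum_jw_j\log^\theta(eS/j).$$
The indices with $w_j\le\sqrt{eS/j}$ contribute $O(1)$. For the others, $\log(eS/j)\le2\log w_j$, so they contribute at most $C(1+b)$. Hence $B\le Ck^{1-\theta}$. Propositions 3.4 and 3.6 give $\mathcal E(H_f)\le Ck^{-\theta}\sqrt{k/m}$.

**Step 2: the lower bound with exponent $\gamma$, in cases 1 and 2.** For polynomials $Q$ of degree at most $k$, the extremal property of the Chebyshev polynomial $T_k$ gives
$$|Q(1/16)|\le T_k(9/8)\,\|Q\|_{[-1,0]}\le e^{k/2}\|Q\|_{[-1,0]}.$$
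By Hahn–Banach, evaluation at $1/16$ is represented by a signed measure $\lambda=\lambda_+-\lambda_-$ on $[-1,0]$ of total variation at most $e^{k/2}$. With $p=e^{-3k/4}$, put
$$\nu_0=p\lambda_++(1-p\|\lambda_+\|)\delta_0,\qquad \nu_1=p\delta_{1/16}+p\lambda_-+(1-p\|\lambda_+\|)\delta_0 .$$
These are probability measures with $k$ matching moments. Under $\nu_0$, we have $\rho_{H_f}(Z)\le0$.

Under $\nu_1$, Chebyshev's and Markov's inequalities give the following with probability at least $0.9$: the set $I=\{i:Z_i=1/16\}$ has size at least $Sp/2$, and $S^{-1}\sum_i(Z_i)_-\le20e^{-k/4}$.

Let $u_I$ be uniform on $I$. The divergence of $(u+u_I)/2$ is at most $Ck^\gamma$. By convexity, $(1-\theta)u+\theta u_I\in H_f$ for $\theta=ck^{-\gamma}$. Thus
$$\rho_{H_f}(Z)\ge\theta/16-20e^{-k/4}\ge ck^{-\gamma},$$
and Lemma A.2 applies.

**Step 3: the growth of $g$.** In case 2, put $\beta=1/\gamma$. For $z\ge0$, the expression $wz-f(w)$ is negative once $w>C\exp(Cz^\beta)$. Hence $g(z)\le C\exp(Cz^\beta)$. By convexity, the right derivative satisfies
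$$0\le g'(x)\le C\exp(Cx_+^\beta)\qquad(x\in\mathbb R).$$
If $g$ is entire of type zero, so is $g'$. Then (5) and Cauchy's estimate give
$$|g''(x+iy)|\le C\exp\big(Cx_+^\beta+C|y|^\beta\big).\tag{7}$$

In case 3, put $\beta=1/2$. The same argument gives $g'(x)\le C_\epsilon\exp(\epsilon\sqrt{x_+})$ for every $\epsilon>0$. Suppose $g$ were entire of type zero. By (5), $\log|g'(z)|\le o(|z|^{1/2})$. Then $z\mapsto g'(-z^2)$ has type zero and is bounded on $\mathbb R$, so it is constant by (5) and Liouville's theorem. This gives $g(z)=z$, contradicting the finiteness of $f$ near 1. So in case 3, $g$ is never entire of type zero.

**Step 4: the upper bound when $g$ is entire of type zero.** Let $\Phi$ be the standard normal distribution function. Its entire extension satisfies $|\Phi(x+iy)|\le e^{y^2/2}\Phi(x)$, as one sees by integrating along a horizontal line.

For large $\kappa$ and a constant $A_0$, write $z=\kappa^\gamma v$ and define
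$$g_2''(z)=g''(z)\,\Phi\big(\sqrt\kappa\,(v-A_0)\big),\qquad g_2(z)=\int_{-\infty}^z(z-t)g_2''(t)\,dt,\qquad g_1=g-g_2 .$$
Both parts are convex, and $g_2$ is nonnegative and nondecreasing. For real $v\le1$, (7) gives
$$g_2''(z)\le C\exp\big(C\kappa-\kappa(A_0-v)^2/2\big).$$
Fix $A_0$ large enough that $g_2(\kappa^\gamma)\to0$ as $\kappa\to\infty$.

For $v=v_1+iv_2$, the entire function $g_1''(z)=g''(z)\Phi(\sqrt\kappa(A_0-v))$ satisfies
$$|g_1''(z)|\le C\exp\Big(\kappa\Big[C(v_1)_+^\beta-\tfrac12(v_1-A_0)_+^2+C|v_2|^\beta+\tfrac12v_2^2\Big]\Big)\le e^{C_1\kappa+\kappa v_2^2}$$
for a constant $C_1\ge1$. Integrate the first bound over the positive axis, and use $0\le g_1'\le g'\le1$ on the negative axis. After enlarging $C_1$, this gives $0\le g_1'\le e^{C_1\kappa}$ on $\mathbb R$.

Choose
$$\kappa=\frac k{20C_1},\qquad \tau_1=e^3\kappa^{-\gamma}\sqrt{k/m}.$$
For $\tau\ge\tau_1$, we have $\kappa\big(y/(\tau\kappa^\gamma)\big)^2\le a_0my^2$ and $1/\tau\le k^2\sqrt m$. So $\tau g_1(x/\tau)$ is tame. Also $g_2(10\sqrt{k/m}/\tau_1)\le g_2(\kappa^\gamma)\le b$. Propositions 3.5 and 3.6 give $\mathcal E(H_f)\le Ck^{-\gamma}\sqrt{k/m}$.

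**Step 5: the lower bound in cases 2 and 3 when $g$ is not entire of type zero.**

*A high-frequency perturbation that $g$ detects.* Take $K$ from (6) with $\beta'>\beta$, and let $K_\omega(t)=\omega K(\omega t)$. By Step 3, $g*K_\omega$ is entire and bounded by $C_\omega\exp(2\omega|y|+C|x|^\beta)$. It therefore has type at most $2\omega$. If it equaled $g$ on $\mathbb R$ for every $\omega>0$, then $g$ would have type zero.

So there are $\omega>0$, $z_0\in\mathbb R$ and a choice of sign for which
$$\sigma=\pm\big(\delta_{z_0}-K_\omega(z_0-t)\,dt\big)\quad\text{satisfies}\quad\int g\,d\sigma<0 .$$
The Fourier transform of $\sigma$ vanishes on $[-\omega,\omega]$. In particular, $\sigma$ has total mass zero.

*A prior for which the dual bound is attained.* We construct a random pair $(t,w)$ with
$$tw=f(w)+g(t),\qquad Ew=1,\qquad Ef(w)=b,$$
such that the law $\nu$ of $t$ dominates $\epsilon|\sigma|$ for some $\epsilon>0$.

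Since $f$ is superlinear, we can choose $w_+$ so large that $(1,b)$ is interior to the triangle with vertices $(w,f(w))$ for $w\in\{1/2,1,w_+\}$. With a small positive probability, draw $t$ from the normalized measure $|\sigma|$ and put $w=g'(t)$. Otherwise, draw $w$ from these three values and let $t$ be a fixed element of $\partial f(w)$. Because $(1,b)$ is interior, the three probabilities can be chosen to meet both expectation constraints. By (6) and Step 3, the variables $t$, $w$, $f(w)$ and $g(|t|)$ are square integrable.

The measure $\nu'=\nu+\epsilon\sigma$ is also a probability measure. Put $V=E[tw]=b+\int g\,d\nu$. Then $b+\int g\,d\nu'=V-4\delta$ for some $\delta>0$. None of these objects depends on $m$ or $S$.

*Matching moments.* Put $Z=\sin(\omega t/k)$ and $y=kZ/\omega$. For $j\le k$, the function $Z^j$ is a trigonometric polynomial in $t$ with frequencies in $[-\omega,\omega]$. So $Z$ has the same first $k$ moments under $\nu$ and $\nu'$. Moreover $|y|\le|t|$, and $y\to t$ as $k\to\infty$. Note that $k\to\infty$ forces $S\to\infty$.

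*Separation.* Under $\nu'$, the Fenchel–Young inequality gives
$$\rho_{H_f}(y_1,\dots,y_S)\le b+\frac1S\sum_ig(y_i).$$
Since $|g(y)|\le g(|t|)$, dominated convergence and Chebyshev's inequality make this at most $V-3\delta$ with probability tending to 1.

Under $\nu$, put $\tilde w=(1-\theta)E[w\mid\mathcal G]+\theta$, where $\mathcal G$ is a sufficiently fine finite partition and $\theta>0$ is small. Then $\tilde w$ takes finitely many positive values and
$$E\tilde w=1,\qquad Ef(\tilde w)\le(1-\theta)b,\qquad E[t\tilde w]>V-\delta .$$
Take i.i.d. copies, and let $\pi_i=\tilde w_i/\sum_j\tilde w_j$. By the law of large numbers and the continuity of $f$ on $(0,\infty)$, with probability tending to 1 we have $\pi\in H_f$ and $\langle\pi,y\rangle\ge V-2\delta$.

Lemma A.2 now applies with $\Delta=\delta\omega/k$. It gives $\mathcal E(H_f)\ge c/\sqrt{mk}$.

**Step 6: both alternatives occur.** The series in (1) is the Mittag-Leffler function $E_{\gamma,2}$. For $1<\gamma\le2$, it is entire of order $1/\gamma$ and is $O(|z|^{-1/2})$ on the negative axis. Its logarithm is asymptotic to $z^{1/\gamma}$ on the positive axis (Gorenflo et al., 2014, Chapter 4).

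So (1) defines an entire function $g$ of type zero, and $g'$ maps $\mathbb R$ increasingly onto $(0,\infty)$. Its conjugate satisfies $f'(w)=(g')^{-1}(w)\asymp\log^\gamma w$, as required.

Now add to $f$ a nonzero smooth function supported in $[2,3]$, small enough in $C^2$ to preserve convexity. This changes $g$ on a bounded interval only. By the identity theorem, the new conjugate is not entire.

Case 1 follows from Steps 1 and 2. The fast alternative of case 2 follows from Steps 2 and 4. The other alternative, and case 3, follow from Steps 1, 3 and 5. ∎

### A.5 Proof for Theorem 5.1

**Lower bound.** Fix $H\in\mathcal H$. Put $J=\lceil20\log W\rceil\le k$, $\theta=r/10^4$ and $x_0=\theta/J^2$.

*A one-sided perturbation.* Write a polynomial of degree at most $J$ as $Q(t)=Q(0)+tq(t)$. On $I=[-1,-1/(4J^2)]$, Markov's polynomial inequality gives $\|q^{(n)}\|_I\le(3J^2)^n\|q\|_I$. Taylor expansion at the right endpoint of $I$ then gives $|q'|\le14J^2\|q\|_I$ on $[-x_0,x_0]$. Hence
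$$\Big|\frac{Q(x_0)+Q(-x_0)}2-Q(0)\Big|\le14\theta x_0\|q\|_I .$$
By Hahn–Banach, this functional equals $\int q\,d\lambda'$ for a signed measure on $I$ with $\|\lambda'\|\le14\theta x_0$. Equivalently, it is the integral of $Q$ against $t^{-1}\lambda'-(\int t^{-1}d\lambda')\delta_0$.

Dilate the last measure by $J/20$, call the result $\lambda$, and put $x=\theta/(20J)$. Then $\lambda$ is supported in $[-J/20,0]$, and
$$\int|t|\,d|\lambda|\le14\theta x,\qquad\|\lambda\|\le112\theta^2 .$$
The measure $\sigma=\frac12(\delta_x+\delta_{-x})-\delta_0-\lambda$ annihilates polynomials of degree at most $J$.

*From $J$ moments to $k$ moments.* Let $h=\sigma*K$, with $K$ from (6) and $\beta'=1/2$. Bernstein's inequality gives $\|K^{(n)}\|_\infty\le C2^n$. By Taylor's theorem,
$$|h(t)|\le C\frac{(J/10)^{J+1}}{(J+1)!}\le Ce^{-J}.$$
By (6), also $|h(t)|\le Ce^{\sqrt J-\sqrt{|t|}}$. The geometric mean of these bounds yields
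$$\int(1+|t|)|h(t)|\,dt\le Ce^{-J/3}\le\frac{rx}{10^3W}.\tag{8}$$
The last inequality holds because $1/r\le W$ and $W$ is large.

The Fourier transform of $\sigma-h\,dt$ vanishes on $[-1,1]$. Therefore the positive measures
$$\delta_0+\lambda_++h_+\,dt\qquad\text{and}\qquad\tfrac12(\delta_x+\delta_{-x})+\lambda_-+h_-\,dt$$
have the same mass $N\ge1$. Normalize them to obtain two priors for $t$. As in Step 5 above, $Z=\sin(t/k)$ has $k$ matching moments under these priors. Put $y=kZ$.

*First prior.* Only the component $h_+$ can produce $y>0$. The cap gives $\rho_H(y)\le(W/S)\sum_i(y_i)_+$. By (8) and Markov's inequality, $\rho_H(y)\le rx/8$ with probability at least $0.9$.

*Second prior.* Draw independent signs $\zeta_i$. With probability $1/N$, put $y_i=x'\zeta_i$, where $x'=k\sin(x/k)\ge0.9x$. Otherwise, draw $y_i$ from the remaining components, independently of $\zeta$.

Changing one sign changes $\rho_H(\zeta)$ by at most $2W/S$, so its variance is at most $W^2/S$. This is at most $10^{-4}r^2$ when $C_0$ is large. Hence we can choose $\pi=\pi(\zeta)\in H$ such that $\langle\pi,\zeta\rangle\ge3r/4$ with probability at least $0.95$. Conditioning on $\zeta$ and using (8) gives
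$$E\sum_i\pi_i|y_i-x'\zeta_i|\le14\theta x+112\theta^2x+\frac{rx}{10^3}\le\frac{rx}{200}.$$
By Markov's inequality, $\rho_H(y)\ge rx/2$ with probability at least $0.9$.

Lemma A.2 applies with $\Delta=3rx/(8k)\asymp r^2/(k\log W)$, which proves the lower bound.

**Upper bound.** Now put $J=\frac14\log W$, and define
$$\psi(z)=\Big(\frac{\sin\sqrt{q(z)}}{\sqrt{q(z)}}\Big)^4,\qquad q(z)=\frac{z(z-J^2)}{J^2}.$$
Up to an affine change of variable, this is the fourth power of the Fourier transform of the classical Kaiser window. It is entire of type at most $4/J$ and symmetric about $J^2/2$. On the real line it satisfies:

- $0\le\psi\le e^{2J}$ everywhere;
- $\psi(z)\le\min\{1,z^{-2}\}$ for $z\le0$;
- $\psi\ge c$ on $[-1,1]$.

By (5), $|\psi(x+iy)|\le e^{2J+4|y|/J}$.

Define $g$ by $g''=\psi/\int_{-\infty}^0\psi$, with $g'(0)=1$ and $g(0)=0$. Then $0\le g'\le CJ^2e^{2J}\le W$. So $f=g^*$ is infinite outside $[0,W]$, and $H_f$ obeys the cap.

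Since $g''\ge c$ on $[-1,1]$, we have $f(w)\le C(w-1)^2$ for $|w-1|\le c$. Take $b=Cr^2$ with $C$ large, and take $r_0$ small. For every sign vector $\zeta$, the ball $H_f$ then contains the weights
$$S\pi_i=1+2r(\zeta_i-\bar\zeta).$$
Its width is therefore at least $2r(1-1/S)\ge r$, so $H_f\in\mathcal H$.

Finally, take $g_1=g$, $g_2=0$ and $\tau_1=4/(J\Omega)$. For $\tau\ge\tau_1$, the function $F(x)=\tau g(x/\tau)$ satisfies
$$|F'(x)|\le W,\qquad|F''(x+iy)|\le CJ\Omega\,e^{2J+\Omega|y|}.$$
By (3) and $\log W\le k/C_0$, it is tame. Since $r\ge e^{-k/C_0^2}$, we also have $b\tau_1\ge e^{-k/5}/\sqrt m\ge S^{-2}$. Propositions 3.5 and 3.6 give
$$\mathcal E(H_f)\le Cb\tau_1\le\frac{Cr^2}{\sqrt{mk}\,\log W}.\qquad∎$$
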